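# Lossless Rounding for Fair Influence Maximization with O(g log(2 + k/g)) Extra Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair influence maximization asks for one seed set that serves several groups at once. Fairness is easier to arrange for a *plan*, which seeds each node independently with some probability, but a set drawn from a plan of budget $k$ can miss its targets by the equivalent of about $\sqrt k$ seeds. We prove that this loss can be avoided in every live-edge diffusion model, including independent cascade and linear threshold. For any plan and any $g$ groups, some set of at most $k+O(g\log(2+k/g))$ seeds gives every group at least its planned influence. The set can be drawn at random so that this holds for every outcome, while every individual keeps the planned activation probability on average. Within the budget $k$, every group's influence can be matched from both sides, up to $O(g\log(2+k/g))$ times the largest effect of one seed. Both bounds are optimal up to the logarithm, the second already in directed independent cascade networks. The rounding takes expected polynomial time. It is exact on an explicit hypergraph of reverse reachable sets, and has inverse-polynomial error when the hypergraph must be sampled.

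## 1. Introduction

Influence maximization chooses $k$ seed nodes so that a diffusion process reaches as many people as possible (Kempe, Kleinberg, & Tardos, 2003). When people belong to attributed groups, the best seeds may reach these groups very unevenly. Lin et al. (2023) therefore subtract from the total influence a penalty for the *disparity* between the best and worst served groups. Their objective is neither monotone nor submodular. Their ABRIS-T algorithm has a guarantee for the worst served group in its first phase, but none for the disparity.

A natural way to handle such requirements is to relax the seed set to a vector of seeding probabilities (Tsang et al., 2019; Becker et al., 2022). A campaign, however, is run with one set. For example, suppose that $k$ candidates reach only women, another $k$ reach only men, and each is seeded with probability $1/2$. The plan is balanced, but a typical draw favors one side by about $\sqrt k$ seeds. If the candidates have disjoint audiences, counting repairs the imbalance. In general networks there are two difficulties.

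The first is that audiences overlap, so the value of a seed depends on all the others. Pipage rounding copes with this for one objective, but a move that helps one group can hurt another.

The second is that disparity requires control from both sides. Extra seeds for a group that fell short may push other groups too far ahead.

We overcome both with one random walk on plans. Its noise is projected so that no group's influence changes to first order. The projection correlates the seeds, which causes a second-order loss. We show that a single small drift repairs this loss *for every reverse reachable set simultaneously*, and that the number of seeds spent per unit time is at most half the rank of the projection.

Let $d\le g+1$ be the rank of the membership vectors of the groups and the whole population, and let $\Delta=O(d\log(2+k/d))$. Our contributions, for live-edge models, are as follows.

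- **Lossless rounding.** Every plan of budget $k$ can be rounded to at most $k+\Delta$ seeds with no loss for any group in any outcome, and no loss for any individual on average (Theorems 4.4 and 5.1). No assumption is made on group sizes, overlaps, or the influence of single nodes. If the influence is only available by simulation, the algorithm meets the group guarantee with high probability, up to sampling error.
- **Disparity.** Within budget $k$, the influenced fraction of every group can be matched up to $\Delta\mu$, where $\mu$ is the largest fraction that one seed influences. So the objective of Lin et al. on $n$ nodes, with penalty weight $\gamma$, is within $(1+2\gamma)n\Delta\mu$ of its relaxation to plans (Theorem 5.2).
- **Near-optimality.** Both errors must grow linearly with $g$. The example for disparity is a directed network with $\gamma\ge1$ (Theorem 3.1).
- **Approximation.** With $O(\Delta)$ extra seeds, a $1-1/e$ fraction of any targets attainable by a lottery is attainable in expected polynomial time, with high probability. This holds for groups in every outcome and for individuals on average (Theorem 5.3).

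## 2. Related Work

We review the influence literature first, and then the rounding methods behind the proof.

### 2.1 Fair Influence Maximization

Kempe et al. (2003) gave a $(1-1/e-\epsilon)$-approximation for one objective. The constant is optimal in directed networks by the hardness of maximum coverage (Feige, 1998). Borgs et al. (2014) reduced influence to the coverage of reverse reachable sets, and Lin et al. (2023) organized these sets by group. Their attribute-based hypergraph is the object on which we round.

Maximizing the minimum of arbitrarily many submodular objectives is inapproximable (Krause et al., 2008). Chekuri, Vondrák, and Zenklusen (2010) obtained $1-1/e-\epsilon$ for constant $g$. Udwani (2021) reached $g=o(k/\log^3k)$ and asked about $g=o(k)$. Tsang et al. (2019) applied this approach to group fairness, and Spaeh and Miyauchi (2025) obtained $1-1/e-\epsilon$ for $k\ge108\,g\log g/\epsilon^3$. These randomized algorithms first remove elements of large marginal value and then apply a concentration bound. They lose a fraction of each objective and do not bound disparity.

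Becker et al. (2022) studied both independent plans and general lotteries as means to fairness. Becker, D'Angelo, and Ghobadi (2023) studied the cost of demographic parity.

### 2.2 Rounding with Several Objectives

For one submodular objective, pipage rounding is lossless (Ageev & Sviridenko, 2004; Calinescu et al., 2011). For $g$ linear objectives, moving in the kernel of the constraints leaves $O(g)$ fractional coordinates, as in Beck and Fiala (1981). Our theorem combines these two conclusions for coverage functions, at the price of a logarithm.

Random walks in a constraint kernel are used by Lovett and Meka (2015). The closest method is the sub-isotropic rounding of Bansal (2019), which respects linear constraints while keeping the coordinates nearly uncorrelated. Projecting the noise to keep an expectation fixed also appears in stochastic localization (Eldan, Koehler, & Zeitouni, 2022). Without the projection and drift, our walk is a discretized Wright–Fisher diffusion. The ingredient we add is the drift and the exact identity that it produces (Lemma 4.1).

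Rocha Avila, Rohwedder, and Wennmann (2026) give constructive discrepancy bounds for coverage functions in a sparse setting. They round sets of items on which the functions are linear. We assume no sparsity, and we match a prescribed plan.

## 3. Problem Formulation

Let $V$ be a set of $n\ge2$ nodes. In a *live-edge model*, a random directed graph on $V$ is drawn, and a seed set activates the nodes that it reaches, including itself. Independent cascade, directed or undirected, and linear threshold are such models (Kempe et al., 2003). For algorithmic statements we assume that the random graph can be sampled in polynomial time.

The groups are nonempty sets $V_1,\dots,V_g\subseteq V$, which may overlap, and $V_0=V$. A *plan* is a vector $x\in[0,1]^V$ with budget $|x|=\sum_ux_u$. It seeds each node $u$ independently with probability $x_u$. Table 1 lists the notation.

**Table 1: Notation**

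| Symbol | Meaning |
|---|---|
| $p_v(S)$ | probability that the seed set $S$ activates $v$ |
| $s_i(S)$ | *share* of group $i$: the average of $p_v(S)$ over $v\in V_i$ |
| $p_v(x),\ s_i(x)$ | expectations of these quantities under the plan $x$ |
| $\mu_i,\ \mu$ | $\mu_i=\max_us_i(\{u\})\ge1/n$ and $\mu=\max_{0\le i\le g}\mu_i$ |
| $d$ | rank of the indicator vectors of $V_0,\dots,V_g$ |
| $\Delta(k)$ | $(d+2)\big(4\log_2(1+\frac{k}{d+2})+50\big)$ |

The disparity and the objective of Lin et al. (2023) are

$$D=n\Big(\max_{1\le i\le g}s_i-\min_{1\le i\le g}s_i\Big),\qquad \mathbb F=n\,s_0-\gamma D,\qquad\gamma\ge0 .$$

For a plan, we evaluate them at the expected shares $s_i(x)$.

**Definition 3.1 (Lossless rounding).** A set $S$ is a *lossless rounding* of a plan $x$ if $s_i(S)\ge s_i(x)$ for $i=0,\dots,g$.

We begin with the limits on any rounding method.

**Theorem 3.1.**

*(i) For all integers $g,k\ge1$, there is a network with $g$ groups and a plan of budget $k$ whose lossless roundings all have at least $k+g-1$ seeds.*

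*(ii) Let $b\ge2$ be even, let $B\ge b^2$ be an integer, and let $k=bB/2$. There is a directed independent cascade network with $b+2$ groups and a plan $x$ of budget $k$ such that $D(x)=0$ and*

$$\mathbb F(S)\le\mathbb F(x)-bn\mu/24\qquad\text{for all }|S|\le k\text{ and all }\gamma\ge1 .$$

*Proof.* (i) Take $k+g-1$ isolated nodes. Group 1 has $k$ of them, and the others form singleton groups. Seed $k-1$ members of group 1 with probability 1, and the remaining $g$ nodes with probability $1/g$. A lossless rounding must contain every node.

(ii) Take $b$ blocks of $B$ *hubs*. Each hub has $W$ private followers, and each pair of hubs in the same block has $W'$ shared followers. Arcs lead from hubs to their followers and have probability 1. Add isolated nodes, half as many as there are shared followers. The groups are:

- all private followers;
- for each block $j$, the private followers of the hubs outside block $j$;
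- the shared followers together with the isolated nodes.

The plan seeds each hub with probability $1/2$. Each of these groups then has share $1/2$.

Let $W'\to\infty$ and $W/W'\to\infty$. Uniformly over $|S|\le k$, seeds other than hubs have a vanishing effect on the shares, and $s_0$ tends to the share of the first group. We first compute in this limit. It suffices to treat $\gamma=1$.

Suppose that $S$ has $B/2+z_j$ hubs in block $j$, so that $z=\sum_jz_j\le0$. The number of pairs within blocks that contain no seed is $\sum_j\binom{B/2-z_j}{2}$. In units of $1/(bB)$, the shares of the three kinds of groups therefore exceed $1/2$ by

$$z,\qquad\frac b{b-1}(z-z_j),\qquad\frac23z+\frac{bB-4\sum_jz_j^2}{6(B-1)} .$$

Let $\omega$ be the difference between the largest and smallest of these numbers. Then $(\mathbb F(x)-\mathbb F(S))/n=(|z|+\omega)/(bB)$.

Suppose that $|z|+\omega\le b/10$. Comparing the first two expressions gives $|z-bz_j|\le(b-1)\omega$. Hence $|z_j|\le b/10$ and $\sum_jz_j^2\le bB/100$. The third expression then exceeds the first by at least $0.16b$, a contradiction.

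So $|z|+\omega>b/10$. For suitable finite $W,W'$ we get $\mathbb F(x)-\mathbb F(S)\ge\frac b{12}\cdot\frac n{bB}$ and $\mu\le2/(bB)$, which proves the claim. □

If shares were additive in the seeds, the theorems of Spencer (1985) and of Lovász, Spencer, and Vesztergombi (1986) would match every share within $O(\sqrt g\,\mu)$. Part (ii) shows that overlapping audiences make the problem strictly harder.

## 4. The Lossless Rounding Framework

This section proves the rounding theorem for arbitrary coverage functions.

### 4.1 Preliminary

**Definition 4.1 (Coverage function).** A *coverage function* has the form $f(S)=\sum_Rw(R)\mathbf 1[S\cap R\ne\emptyset]$, where $R$ ranges over the nonempty subsets of $V$ and $w(R)\ge0$.

The probability that a plan misses $R$, and the expected value of $f$ under the plan, are

$$P_R(x)=\prod_{u\in R}(1-x_u),\qquad F(x)=\sum_Rw(R)\big(1-P_R(x)\big).$$

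**Definition 4.2 (Reverse reachable set; Borgs et al., 2014).** The *RR set* $\mathcal R(v)$ consists of the nodes that reach $v$ in the random live-edge graph.

Since $p_v(S)=\Pr[S\cap\mathcal R(v)\ne\emptyset]$, each $p_v$ is a coverage function. So are the shares $s_0,\dots,s_g$, and they span a space of dimension at most $d$.

For the rest of this section, let $f_1,\dots,f_q$ be any nonzero coverage functions whose span has dimension at most $d$. Let $w_i$ be their weights and $F_i$ their expectations, and put

$$\mu_i=\max_uf_i(\{u\}),\qquad Q_i=\sum_Rw_i(R)P_R .$$

Thus $Q_i$ is the expected uncovered weight, and $F_i+Q_i$ is constant. We measure progress by the entropy

$$H(x)=\sum_uh(x_u),\qquad h(t)=-t\ln t-(1-t)\ln(1-t).$$

We use the maximal Azuma–Hoeffding inequality: a martingale that starts at 0 and has increments bounded by $c_j$ leaves $(-a,a)$ with probability at most $2\exp\big(-a^2/(2\sum_jc_j^2)\big)$.

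### 4.2 Rounding by a Projected Walk

Let $k$ be the budget of the input plan. For a sufficiently large absolute integer constant $c$, set

$$r=d+2,\qquad\kappa=1+\frac kr,\qquad T=8\lceil\log_2\kappa\rceil+81,\qquad\beta=\frac1{16n^2},\qquad\epsilon=\frac1{c\,q\,n^{14}} .$$

We compute the expected effect of one step, show that the whole walk follows these expectations, and then select the seeds.

#### 4.2.1 Projection and Drift

At a point $x$, the *active set* is $A=A(x)=\{u:\beta\le x_u\le1-\beta\}$. All vectors, matrices and derivatives below are indexed by $A$. Define:

- $\Lambda=\operatorname{diag}\big(x_u(1-x_u)\big)$;
- $J$, the matrix whose rows are the gradients at $x$ of $F_1,\dots,F_q$, of $|x|$ and of $H$;
- $\Pi$, the orthogonal projection onto the row space of $J\Lambda^{1/2}$.

The map $f\mapsto F$ is linear, so $\operatorname{tr}\Pi=\operatorname{rank}J\le r$.

Draw $X\in\{0,1\}^A$ with independent coordinates of means $x_u$. The *noise* and the *drift* are

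$$\xi=\Lambda^{1/2}(I-\Pi)\Lambda^{-1/2}(X-x),\qquad\rho_u=\tfrac12\Pi_{uu}x_u. \tag{1}$$

Since $X$ has covariance $\Lambda$,

$$J\xi=0,\qquad\mathbb E\xi=0,\qquad\mathbb E\xi\xi^{\top}=C:=\Lambda^{1/2}(I-\Pi)\Lambda^{1/2}. \tag{2}$$

**Algorithm 1: LosslessRound$(x;f_1,\dots,f_q)$**

1. Set $x^0_u=x_u+(1-x_u)/n$ for all $u$, and $t=0$.
2. While $|A(x^t)|>3r$ and $t<T/\epsilon^2$:
   - compute $\xi$ and $\rho$ at $x^t$ by (1), with a fresh $X$;
   - set $x^{t+1}=x^t+\epsilon\xi+\epsilon^2\rho$ on $A(x^t)$, keep the other coordinates, and increase $t$.
3. Let $\bar x$ be the last iterate, and set $S=\{u:\bar x_u\ge\beta\}$.
4. If $|S|\le k+\Delta(k)$ and $0\le f_i(S)-F_i(x)\le\Delta(k)\mu_i$ for all $i$, return $S$. Otherwise start again.

A coordinate that becomes inactive never moves again. To second order, the expected change of a smooth function $\Phi$ in one step is $\epsilon^2\mathcal L\Phi$, where

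$$\mathcal L\Phi=\sum_{u\in A}\rho_u\,\partial_u\Phi+\frac12\sum_{u,v\in A}C_{uv}\,\partial_u\partial_v\Phi .$$

The next lemma is the center of the proof. The drift supplies exactly the diagonal that is missing from a positive semidefinite quadratic form.

**Lemma 4.1.** *For $R\subseteq V$, let $a_R$ be the vector with entries $\sqrt{x_u/(1-x_u)}$ on $R\cap A$ and 0 elsewhere. Then:*

*(a) $\mathcal LP_R=-\frac12P_R\;a_R^{\top}\Pi\,a_R\le0$ for every $R$. Also $\mathcal L\ln Q_i\le0$ wherever $Q_i>0$.*

*(b) $\mathcal LF_i\le r\mu_i/2$ and $\mathcal L|x|\le r/2$.*

*(c) If $|A|\ge3r$, then $\mathcal LH\le-|A|/4$.*

*Proof.* (a) Write $a=a_R$. For distinct $u,v\in R\cap A$,

$$\partial_uP_R=-\frac{P_R}{1-x_u},\qquad\partial_u^2P_R=0,\qquad\partial_u\partial_vP_R=\frac{P_R}{(1-x_u)(1-x_v)} .$$

Derivatives in coordinates outside $R$ vanish. For $u\ne v$ we have $C_{uv}=-\sqrt{\Lambda_{uu}\Lambda_{vv}}\,\Pi_{uv}$. So the second-order part of $\mathcal LP_R$ is $-\frac12P_R\sum_{u\ne v}\Pi_{uv}a_ua_v$. By (1), the first-order part is $-\frac12P_R\sum_u\Pi_{uu}a_u^2$. Their sum is the stated expression.

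It follows that $\mathcal LQ_i\le0$, and hence

$$\mathcal L\ln Q_i=\frac{\mathcal LQ_i}{Q_i}-\frac{\nabla Q_i^{\top}C\,\nabla Q_i}{2Q_i^2}\le0 .$$

(b) We have

$$P_R\|a_R\|^2=\sum_{u\in R\cap A}x_u\prod_{v\in R\setminus\{u\}}(1-x_v)\le1,$$

because the terms are probabilities of disjoint events. For any unit vector $z$, Cauchy–Schwarz gives

$$\sum_Rw_i(R)P_R\,(a_R^{\top}z)^2\le\sum_Rw_i(R)\sum_{u\in R\cap A}z_u^2=\sum_{u\in A}z_u^2f_i(\{u\})\le\mu_i .$$

Sum this over an orthonormal basis of the range of $\Pi$. By (a), the result is $2\mathcal LF_i\le r\mu_i$. Also $\mathcal L|x|=\sum_u\rho_u\le r/2$.

(c) We have $h''(t)=-1/(t(1-t))$ and $t\,h'(t)\le t\ln(1/t)\le1/e$. Therefore

$$\mathcal LH=\frac12\sum_{u\in A}\Pi_{uu}\,x_uh'(x_u)-\frac12\sum_{u\in A}(1-\Pi_{uu})\le\frac r{2e}-\frac{|A|-r}2\le-\frac{|A|}4 .\qquad\square$$

#### 4.2.2 Tracking the Walk

The *tracked functions* are $|x|$, $H$, all $F_i/\mu_i$, and those $\ln Q_i$ for which $Q_i(x^0)>0$. Their gradients lie in the row space of $J$, so the noise has no first-order effect on them. We now analyze one run of lines 1–3.

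**Lemma 4.2.** *All iterates lie in $[0,1]^V$, and the following hold.*

*(a) With probability at least $1-1/(8n)$, every tracked $\Phi$ and all times $t_1\le t_2$ of the run satisfy*

$$\Big|\Phi(x^{t_2})-\Phi(x^{t_1})-\epsilon^2\sum_{t_1\le t<t_2}\mathcal L\Phi(x^t)\Big|\le\frac1{8n}. \tag{3}$$

*(b) For every $R\subseteq V$, $\ \mathbb EP_R(\bar x)\le e^{1/(8n)}P_R(x^0)$.*

*Proof.* All implicit constants are absolute and independent of $c$. Since $\beta/2\le\Lambda_{uu}\le1/4$ and $I-\Pi$ is a contraction,

$$\|\xi\|_1\le\sqrt{\operatorname{tr}\Lambda}\;\|\Lambda^{-1/2}\xi\|_2\le\sqrt{n/4}\,\sqrt{2n/\beta}\le3n^2 .$$

Also $\|\rho\|_1\le n/2$. A step therefore has $\ell_1$-length at most $4n^2\epsilon\le\beta/2$. Along the step, active coordinates stay in $[\beta/2,1-\beta/2]$, and each $P_R$ grows by a factor of at most $e^{1/2}$. In particular the walk stays in the cube, and each $P_R$ is either always zero or always positive.

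Along a step, a partial derivative of $P_R$ of order $j\le3$ in active coordinates has absolute value at most $(2/\beta)^jP_R$. The same bound holds with $Q_i$ in place of $P_R$. So the derivatives of $\ln Q_i$ of orders one to three are $O(\beta^{-3})=O(n^6)$. Those of $H$ are $O(\beta^{-2})$, and those of $F_i/\mu_i$ and $|x|$ are at most 1 in absolute value.

For any function whose derivatives of these orders are $O(n^6)$, Taylor's theorem gives

$$\Phi(x^{t+1})-\Phi(x^t)=\epsilon\,\nabla\Phi^{\top}\xi+\epsilon^2Y_t+O(n^{12}\epsilon^3), \tag{4}$$

where $Y_t=\nabla\Phi^{\top}\rho+\frac12\xi^{\top}\nabla^2\Phi\,\xi$. Here $|Y_t|=O(n^{10})$, and the conditional mean of $Y_t$ is $\mathcal L\Phi(x^t)$.

Since $k\le n$, there are at most $T/\epsilon^2=O(n/\epsilon^2)$ steps. The remainders in (4) sum to $O(n^{13}\epsilon)$, which is at most $1/(16n)$ for large $c$.

(a) For a tracked function, the first term in (4) vanishes by (2). The partial sums of $\epsilon^2(Y_t-\mathcal L\Phi(x^t))$, stopped when the run ends, form a martingale. Its squared increment bounds sum to $O(n^{21}\epsilon^2)$. So it reaches absolute value $1/(32n)$ with probability at most

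$$2\exp\big(-\Omega(n^{-23}\epsilon^{-2})\big)=2\exp\big(-\Omega(c^2q^2n^5)\big).$$

For large $c$, a union bound over the at most $2q+2$ tracked functions gives probability at most $1/(8n)$. Outside this event, the left side of (3) is at most $2/(32n)+1/(16n)$.

(b) We may assume that $P_R(x^0)>0$. Apply (4) to $\Phi=P_R/P_R(x^t)$ and take conditional expectations. The first term has mean zero by (2), and the second has nonpositive mean by Lemma 4.1(a). Each step thus multiplies $\mathbb EP_R$ by at most $1+O(n^{12}\epsilon^3)$. The product of these factors is at most $e^{1/(8n)}$. □

**Lemma 4.3.** *If (3) holds throughout the run, then $|A(\bar x)|\le3r$.*

*Proof.* We have $|x^0|\le k+1$. By (3) and Lemma 4.1(b), every iterate has budget at most $m:=k+2+rT/2$.

Put $N_j=3r\,2^j$ for $j\ge0$. Let *epoch* $j$ consist of the steps taken while $N_j<|A|\le2N_j$. These steps are consecutive, since $A$ only shrinks. Let $T_j$ be $\epsilon^2$ times their number. By (3) and Lemma 4.1(c), $H$ falls by at least $T_jN_j/4-1$ during the epoch.

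On the other hand, $H$ can fall by at most $\sum_{u\in A}h(x_u)$, evaluated at the start of the epoch. We have $h\le\ln2$ and $h(t)\le t\ln(e/t)\le2\sqrt{t/e}$. By Cauchy–Schwarz, the fall is at most

$$\min\big\{2N_j\ln2,\ 2\sqrt{2N_jm/e}\big\}\le1.72\min\big\{N_j,\sqrt{N_jm}\big\}.$$

Since $N_j,m\ge9$, it follows that $T_j\le8\min\{1,\sqrt{m/N_j}\}$.

At most $\log_2(m/r)$ indices have $N_j\le m$. The bounds for the other indices form a geometric series with sum below 32. Finally, $m/r\le\kappa+4\log_2\kappa+45\le64\kappa$. Hence

$$\sum_jT_j\le8\log_2(m/r)+32\le8\log_2\kappa+80<T .$$

So the loop ends before its time limit, which means that $|A(\bar x)|\le3r$. □

#### 4.2.3 Node Selection

**Theorem 4.4 (Lossless rounding of coverage functions).** *Let $f_1,\dots,f_q$ be nonzero coverage functions whose span has dimension at most $d$, and let $x$ be a plan of budget $k$. Algorithm 1 returns a random set $S$ such that:*

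*(a) always, $|S|\le k+\Delta(k)$;*

*(b) always, $F_i(x)\le f_i(S)\le F_i(x)+\Delta(k)\,\mu_i$ for all $i$;*

*(c) for every $R\subseteq V$, $\ \Pr[S\cap R=\emptyset]\le\prod_{u\in R}(1-x_u)$.*

*If the functions are given as lists of weighted sets and all data are rational, the expected running time is polynomial in the input size.*

*Proof.* For every nonempty $R$, lines 1 and 3 give

$$P_R(x^0)\le e^{-1/n}P_R(x),\qquad\mathbf 1[S\cap R=\emptyset]\le(1-\beta)^{-n}P_R(\bar x)\le e^{1/(8n)}P_R(\bar x). \tag{5}$$

We show that a run satisfying (3) is accepted in line 4.

*No group loses.* By (3) and Lemma 4.1(a), $Q_i(\bar x)\le e^{1/(8n)}Q_i(x^0)$. This also holds when $Q_i(x^0)=0$. With (5),

$$\sum_Rw_i(R)\mathbf 1[S\cap R=\emptyset]\le e^{1/(4n)}e^{-1/n}Q_i(x)\le Q_i(x).$$

This says that $f_i(S)\ge F_i(x)$.

*No group gains much.* A member of $S$ is either active at $\bar x$ or has $\bar x_u>1-\beta$. By Lemma 4.3,

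$$\sum_{u\in S}(1-\bar x_u)\le3r+n\beta .$$

The first partial derivatives of $F_i$ lie in $[0,\mu_i]$. So line 1 raises $F_i/\mu_i$ by at most 1, and line 3 raises it by at most $3r+n\beta$. By (3) and Lemma 4.1(b), the walk raises it by at most $rT/2+1/(8n)$. In total,

$$\frac{f_i(S)-F_i(x)}{\mu_i}\le2+\frac{rT}2+3r\le r\,(4\log_2\kappa+50)=\Delta(k).$$

The same argument, with $|x|$ in place of $F_i/\mu_i$, gives $|S|\le k+\Delta(k)$.

A run is therefore accepted with probability at least $1-1/(8n)\ge e^{-1/(4n)}$, and the returned set satisfies (a) and (b).

For (c), let $R$ be nonempty. By (5) and Lemma 4.2(b), one run misses $R$ with probability at most $e^{1/(4n)-1/n}P_R(x)$. Conditioning on acceptance multiplies this bound by at most $e^{1/(4n)}$, which leaves it at most $P_R(x)$.

*Complexity.* The expected number of runs is below 2, and a run has polynomially many steps. No square roots are needed, because

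$$\Lambda^{1/2}\Pi\Lambda^{-1/2}=\Lambda J^{\top}(J\Lambda J^{\top})^{+}J$$

and this matrix has the same diagonal as $\Pi$. Here $^+$ denotes the pseudoinverse.

To keep all numbers short, replace the row $\nabla H$ of $J$ by a rational vector within $\epsilon^2$ in each entry, and round updated coordinates to multiples of $\epsilon^3/n$. Lemma 4.1 is unaffected, since it uses only that $\Pi$ is an orthogonal projection of rank at most $r$. Both changes are absorbed by the remainder in (4). □

A nonnegative additive function is a coverage function. So a seeding cost, or the number of seeds inside a group, can be added to the list. Each addition raises $d$ by at most one.

## 5. Performance Guarantees

We now return to networks. To obtain an explicit hypergraph, fix $0<\eta\le1/n$ and $0<\delta<1$, and draw

$$\theta=\left\lceil\frac{\ln(2^{n+1}n/\delta)}{2\eta^2}\right\rceil$$

independent RR sets for each node $v$. Let $\hat p_v(S)$ be the fraction of them that meet $S$, and let $\hat s_i$ be the average of $\hat p_v$ over $V_i$. The $\hat s_i$ are coverage functions whose span has dimension at most $d$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,

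$$|\hat p_v(S)-p_v(S)|\le\eta\qquad\text{for all }v\text{ and all }S. \tag{6}$$

By averaging, (6) extends to shares and to plans. Below, *polynomial time* means expected time polynomial in the input size, $1/\eta$ and $\log(1/\delta)$.

### 5.1 Group Influence and Disparity

**Theorem 5.1.** *In any live-edge model, let $x$ be a plan with $|x|\le k$. There is a random seed set $S$ such that every outcome satisfies*

$$|S|\le k+\Delta(k),\qquad s_i(x)\le s_i(S)\le s_i(x)+\Delta(k)\mu_i\quad(0\le i\le g),$$

*and $\mathbb E\,p_v(S)\ge p_v(x)$ for every node $v$.*

*In polynomial time one can sample a set with the same guarantees on size and on individuals such that, with probability at least $1-\delta$, all groups satisfy $s_i(x)-2\eta\le s_i(S)\le s_i(x)+3\Delta(k)\mu_i$.*

*Proof.* Apply Theorem 4.4 to $s_0,\dots,s_g$. Parts (a) and (b) give the displayed bounds. Part (c) gives

$$1-\mathbb E\,p_v(S)=\sum_R\Pr[\mathcal R(v)=R]\,\Pr[S\cap R=\emptyset]\le\sum_R\Pr[\mathcal R(v)=R]\,P_R(x)=1-p_v(x).$$

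For the algorithm, apply Theorem 4.4 to $\hat s_0,\dots,\hat s_g$. Parts (a) and (c) hold whatever the sample is. Under (6), part (b) gives

$$-2\eta\le s_i(S)-s_i(x)\le2\eta+\Delta(k)(\mu_i+\eta).$$

Since $\eta\le\mu_i$, the right side is at most $3\Delta(k)\mu_i$. □

The guarantee for individuals uses only part (c). It therefore remains true if the diffusion follows a different live-edge model from the one given to the algorithm.

**Theorem 5.2.** *In any live-edge model, let $k$ be an integer and let $x$ be a plan with $|x|\le k$. Some set $S$ with $|S|\le k$ satisfies $|s_i(S)-s_i(x)|\le\Delta(k)\mu_i$ for all $i$. Consequently, for every $\gamma\ge0$,*

$$D(S)\le D(x)+2n\Delta(k)\mu,\qquad\mathbb F(S)\ge\mathbb F(x)-(1+2\gamma)\,n\Delta(k)\mu .$$

*With $3\Delta(k)$ in place of $\Delta(k)$, such a set can be found in polynomial time with probability at least $1-\delta$.*

*Proof.* Take the set from Theorem 5.1 and delete arbitrary seeds until at most $k$ remain. There are at most $\Delta(k)$ deletions, and each lowers $s_i$ by at most $\mu_i$. For the algorithmic statement, also use $2\eta\le2\mu_i$. The bounds on $D$ and $\mathbb F$ follow from their definitions. □

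For example, let $g$ be fixed and $\mu=O(1/k)$. An independent draw from the plan can have share errors of order $1/\sqrt k$, whereas Theorem 5.2 gives $O(\log k/k)$. For the default value $\gamma=1$ of Lin et al., Theorems 3.1 and 5.2 place the worst-case gap between plans and seed sets between $\Omega(g\,n\mu)$ and $O(g\log(2+k/g)\,n\mu)$.

### 5.2 Approximation against Lotteries

The next result joins a guarantee on average with a guarantee for every outcome, in the spirit of the "best of both worlds" theorems of fair division (Aziz et al., 2024).

**Theorem 5.3.** *In any live-edge model, let targets $\tau_i,\alpha_v\in[0,1]$ be given. Suppose that some random set $S^*$, with arbitrary correlations, satisfies*

$$\mathbb E|S^*|\le k,\qquad\mathbb E\,s_i(S^*)\ge\tau_i\ \text{ for all }i,\qquad\mathbb E\,p_v(S^*)\ge\alpha_v\ \text{ for all }v .$$

*In polynomial time, with probability at least $1-\delta$, one can construct a polynomial-time sampler whose output $S$ satisfies:*

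- *always, $|S|\le k+1+\Delta(k+1)$ and $s_i(S)\ge(1-1/e)\tau_i$ for all $i$;*
- *$\mathbb E\,p_v(S)\ge(1-1/e)\alpha_v$ for all $v$.*

*Proof.* Take $\eta=1/(6n)$ and assume (6). For $y\in[0,1]^V$, let $\ell_v(y)$ be the average of $\min\{1,\sum_{u\in R}y_u\}$ over the RR sets sampled for $v$. By linear programming, find $y$ with

$$|y|\le k,\qquad\ell_v(y)\ge\alpha_v-\eta\ \text{ for all }v,\qquad\frac1{|V_i|}\sum_{v\in V_i}\ell_v(y)\ge\tau_i-\eta\ \text{ for all }i. \tag{7}$$

The marginals $y^*$ of $S^*$ are feasible, because $\ell_v(y^*)\ge\mathbb E\,\hat p_v(S^*)$.

Put $x_u=y_u+(1-y_u)/n$, so that $|x|\le k+1$. Using $1-e^{-t}\ge(1-1/e)\min\{1,t\}$, we get for every nonempty $R$

$$1-P_R(x)\ge\frac1n+\Big(1-\frac1n\Big)\Big(1-\frac1e\Big)\min\Big\{1,\sum_{u\in R}y_u\Big\}.$$

Averaging and using $\tau_i\le1$ gives

$$\hat s_i(x)\ge(1-1/e)\tau_i+\frac1{en}-\eta\ge(1-1/e)\tau_i+\eta .$$

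In the same way, $\hat p_v(x)\ge(1-1/e)\alpha_v+\eta$.

The sampler is Algorithm 1, applied to $x$ and $\hat s_0,\dots,\hat s_g$. By Theorem 4.4 and (6), it obeys the size bound, and

$$s_i(S)\ge\hat s_i(S)-\eta\ge\hat s_i(x)-\eta,\qquad\mathbb E\,p_v(S)\ge p_v(x)\ge\hat p_v(x)-\eta .\qquad\square$$

**Corollary 5.4.** *Let $\mathrm{OPT}$ be the largest value of $\min_{i\ge1}\mathbb E\,s_i(S^*)$ over random sets with $\mathbb E|S^*|\le k$. If $k>\Delta(k)+1$, then in polynomial time, with probability at least $1-\delta$, one can find a set with $|S|\le k$ and*

$$\min_{i\ge1}s_i(S)\ge\Big(1-\frac1e\Big)\Big(1-\frac{\Delta(k)+1}k\Big)\mathrm{OPT}.$$

*Proof.* Let $k'=k-\Delta(k)-1$. Using an optimal $S^*$ with probability $k'/k$, and the empty set otherwise, gives value $(k'/k)\mathrm{OPT}$ with expected size at most $k'$. Follow the proof of Theorem 5.3 with budget $k'$ and $\tau_0=\alpha_v=0$, and let (7) maximize a common target $\tau_1=\dots=\tau_g\le1$. Its optimum is at least $(k'/k)\mathrm{OPT}$. The output has at most $k'+1+\Delta(k'+1)\le k$ seeds. □

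The ratio tends to $1-1/e$ whenever $g=o(k)$. For influence functions, this covers the range that Udwani (2021) asked about.

## 6. Conclusion and Discussion

In live-edge models, any independent seeding plan can be replaced by a fixed seed set that is at least as good for every group, using $O(g\log(2+k/g))$ extra seeds. The same walk controls the shares from above, and so bounds the gap between the disparity-penalized objective and its relaxation. Three questions remain open.

- First, our upper and lower bounds differ by the factor $\log(2+k/g)$. We do not know whether $O(g)$ extra seeds always suffice.
- Second, Theorem 5.2 rounds a given plan. It does not find a plan that maximizes $\mathbb F$, which is a nonconcave problem.
- Third, the step size was chosen for a short proof, and the running time is a polynomial of high degree. We have not run experiments, and use on very large networks would need a faster implementation.
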